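# Convex Merit Functions for LCP and Sparse LCP: Diagonal Stability and the Need for Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A merit function for the linear complementarity problem (LCP) is usually a sum of NCP functions, one for each complementary pair. We ask for which matrices these functions can be chosen so that the sum is convex for every right-hand side. Up to a zero block, the answer is exactly the diagonally stable matrices. If the NCP functions are twice differentiable, only nonnegative diagonal matrices remain. The same holds for the merit function of Zhou, Shang, Pan and Li, which was stated to be convex for all positive semidefinite matrices. We also give a characterization for the sparse LCP. We then allow each term to depend on $k$ pairs. Every column sufficient matrix admits a convex merit function when $k=n$, but some P-matrices require $k>n/3$. With nonnegative terms, an explicit P-matrix with one-digit integer entries requires $k>n/12$, even for convexity on the feasible vectors with at most three nonzero entries.

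**AMS subject classifications.** 90C33, 90C25, 15B48

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, write $y=Mx+q$. The feasible set and the solution set of the LCP are
$$\mathtt{fea}(M,q):=\{x:\ x\ge0,\ y\ge0\},\qquad \mathtt{sol}(M,q):=\{x\in\mathtt{fea}(M,q):\ \langle x,y\rangle=0\}.$$
The sparse LCP asks for a solution in $S:=\{x:\|x\|_0\le s\}$. Zhou, Shang, Pan and Li [15] treat it by minimizing over $S$ the function
$$f_r(x):=\sum_{i=1}^n\phi_r(x_i,y_i),\qquad \phi_r(a,b):=\frac1r\left[a_+^rb_+^r+|a_-|^r+|b_-|^r\right].$$
For $r\ge2$, they state that $f_r$ is convex whenever $M$ is positive semidefinite [15, Lemma 3.1]. Example 3.2 below shows that this is incorrect. It is then natural to ask whether another design would succeed, and for which matrices.

Let $L:=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$, and regard $p=(x,y)\in\mathbb R^{2n}$ as the list of pairs $p_i=(x_i,y_i)$. A *complementarity function* is a continuous function $\Psi:\mathbb R^{2n}\to[0,\infty)$ with zero set $L^n$. For $n=1$ we call it an *NCP function*. Thus a signed NCP function enters through its absolute value or its square. The merit functions generated by $\Psi$ are
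$$F_q(x):=\Psi(x,Mx+q),\qquad q\in\mathbb R^n.$$
The function $\Psi$ may be tailored to $M$ in any way, but it must serve all $q$. We call it

- *separable* if $\Psi(p)=\sum_i\psi_i(p_i)$ for NCP functions $\psi_1,\dots,\psi_n$;
- *$k$-local* if $\Psi(p)=\sum_{|T|\le k}\psi_T(p_T)$ for real-valued functions $\psi_T$.

### 1.1. Convexity of NCP and merit functions

Miri and Effati [11] proved that a signed NCP function cannot be pseudoconvex, and hence cannot be both convex and differentiable; see also [7]. This does not decide the convexity of $F_q$, since one pair can compensate for the negative curvature of another. Such compensation occurs for the implicit Lagrangian of Mangasarian and Solodov [10],
$$\psi^\alpha(a,b):=ab+\frac1{2\alpha}\left[(a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\right],$$
which is a continuously differentiable NCP function for $\alpha>1$. Its merit function, whose convexity was studied by Peng [12], is convex when $M$ is positive definite and $\alpha$ is large.

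For positive semidefinite $M$, minimizing $\langle x,y\rangle$ over the feasible set is a classical convex reformulation [3]; see [1] for variational inequalities. The matrices that become positive semidefinite after row scaling were considered in [5]. E.-Nagy and Végh [6] recently exhibited cyclic $3\times3$ matrices that stay far from this class under every scaling. These works analyze particular reformulations. We know of no earlier characterization over all NCP functions, or of a lower bound on $k$.

### 1.2. Contributions

i) We characterize the matrices that admit a convex separable merit function, both on $\mathbb R^n$ and on the feasible set (Theorem 3.1). Sufficiency comes from the known constructions above together with row scaling. The new part is necessity: apart from a zero block, no other NCP functions reach any additional matrix.

ii) We give the corresponding characterization on $S$ for differentiable NCP functions (Theorem 4.1).

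iii) We show that P-matrices can require terms that couple linearly many pairs (Theorems 5.1 and 5.2). These bounds are unconditional and optimal up to a constant factor.

### 1.3. Organization

Section 2 introduces the matrix classes and a curvature estimate. Sections 3 and 4 treat separable functions for the LCP and the sparse LCP. Section 5 contains the lower bounds, and Section 6 concludes. The proofs are in Appendix A.

### 1.4. Notation

We write $a_+=\max\{a,0\}$ and $a_-=\min\{a,0\}$. The $i$th unit vector is $e_i$, the all-ones vector is $e$, and $\circ$ is the entrywise product. Index sets as subscripts select subvectors and submatrices, and $\mathbb R_T$ consists of the vectors supported in $T$. A function is *convex on a set* if it is convex on every segment contained in that set.

For $u\in\mathbb R^n$, put $w(u):=(u,Mu)$, with pairs $w_i(u)=(u_i,(Mu)_i)$. Every $p=(x,y)\in\mathbb R^{2n}$ satisfies
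$$\Psi(p+t\,w(u))=F_q(x+tu)\qquad\text{with } q=y-Mx. \tag{1.1}$$

## 2. Preliminaries

**Definition 2.1.** A matrix $M$ is

1) *diagonally stable* (respectively, *diagonally semistable*) if $DM+M^\top D$ is positive definite (respectively, semidefinite) for some positive diagonal matrix $D$;
2) a *P-matrix* if its principal minors are all positive;
3) *column sufficient* if $u\circ Mu\le0$ implies $u\circ Mu=0$.

We use three published facts.

- **(F1)** $M$ is a P-matrix if and only if $\max_i u_i(Mu)_i>0$ for all $u\ne0$. In that case $\mathtt{sol}(M,q)$ is a singleton for every $q$ [3, Theorems 3.3.4 and 3.3.7].
- **(F2)** $M$ is column sufficient if and only if $\mathtt{sol}(M,q)$ is convex, possibly empty, for every $q$ [4].
- **(F3)** For each $\bar q$ there is $\lambda$ such that, for all $q$ near $\bar q$, every point of $\mathtt{sol}(M,q)$ is within $\lambda\|q-\bar q\|$ of a point of $\mathtt{sol}(M,\bar q)$ [14].

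By (F1), diagonally stable matrices are P-matrices, and P-matrices are column sufficient. If no structure is imposed on $\Psi$, convexity of the solution sets is the only requirement.

**Proposition 2.2.** Some complementarity function makes $F_q$ convex on $\mathbb R^n$ for every $q$ if and only if $M$ is column sufficient.

For an NCP function $\psi$ and a direction $w\in\mathbb R^2$, define
$$Q(w):=\inf_{z\in\mathbb R^2,\ \varepsilon>0}\frac{\psi(z+\varepsilon w)-2\psi(z)+\psi(z-\varepsilon w)}{2\varepsilon^2}\in[-\infty,\infty).$$
Define $Q^+(w)$ in the same way, with the restriction $z\pm\varepsilon w\in\mathbb R^2_+$.

Since $\psi$ is continuous, a real number $c$ satisfies $c\le Q(w)$ exactly when $t\mapsto\psi(z+tw)-ct^2$ is convex for all $z$. The same holds for $Q^+$ on segments in $\mathbb R_+^2$. Both functions are even and homogeneous of degree two, and $Q\le Q^+$. As an infimum of continuous functions, $Q$ is upper semicontinuous. We write $Q_i,Q_i^+$ for the functions associated with $\psi_i$.

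**Lemma 2.3.**

1) Let $d:=\sup_{a,b>0}\psi(a,b)/(ab)\in(0,\infty]$. Then $Q^+(a,b)\le0$ if $ab=0$, and $Q^+(a,b)\le d\,ab$ if $ab\neq0$. Moreover, $Q^+(a,b)\le\psi(a,b)$ if $a,b>0$.

2) Let $\Psi$ be separable. If every $F_q$ is convex on $\mathbb R^n$, then
$$\sum_i Q_i(w_i(u))\ge0\qquad\text{for all }u\in\mathbb R^n. \tag{2.1}$$
If every $F_q$ is convex on $\mathtt{fea}(M,q)$, then (2.1) holds with $Q_i^+$ in place of $Q_i$. In either case all terms of the sum are finite.

## 3. Separable merit functions

### 3.1. Characterization

**Theorem 3.1.** Let $M\in\mathbb R^{n\times n}$.

1) Some separable $\Psi$ makes $F_q$ convex on $\mathtt{fea}(M,q)$ for every $q$ if and only if $M$ is diagonally semistable.

2) Some separable $\Psi$ makes $F_q$ convex on $\mathbb R^n$ for every $q$ if and only if, after a simultaneous permutation of rows and columns,
$$M=\begin{bmatrix}A&0\\0&0\end{bmatrix}\qquad\text{with $A$ diagonally stable.}$$
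Either diagonal block may be absent.

3) Suppose each $\psi_i$ is twice differentiable at the origin or, more generally, is $o(a^2+b^2)$ as $(a,b)\to0$ in $\mathbb R^2_+$. If $F_q$ is convex on $\mathtt{fea}(M,q)$ for every $q$, then $M$ is a nonnegative diagonal matrix.

4) For $r>1$, the function $f_r$ is convex for every $q$ if and only if $M$ is a nonnegative diagonal matrix.

### 3.2. Positive semidefinite matrices

**Example 3.2.** Let
$$M=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad q=\begin{bmatrix}32\\0\end{bmatrix},\qquad x=\begin{bmatrix}32\\-96\end{bmatrix}.$$
For every $r>1$,
$$rf_r(0)=0,\qquad rf_r(x)=96^r+160^r,\qquad rf_r(x/2)=256^r+48^r+80^r.$$
Since $96+160=256$, the midpoint has the largest value. Hence $f_r$ is not even quasiconvex.

**Remark 3.3.**

i) The Hessian of $f_r$ contains a term $EM+M^\top E$ with $E$ nonnegative diagonal. This term need not be positive semidefinite when $M$ is, which is the gap in [15, Lemma 3.1].

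ii) Changing the NCP functions cannot close the gap. Theorem 3.1 2) excludes every singular matrix without a zero row, such as the test matrix $I-ee^\top/n$ of [15]. Nor can one NCP function serve all symmetric positive definite matrices of order $n\ge2$, because by continuity it would also serve $ee^\top$.

iii) Giving up separability does close the gap. The function
$$\tfrac1r\left[\langle x,y\rangle_+^r+\|x_-\|_r^r+\|y_-\|_r^r\right], \tag{3.1}$$
a power version of the residual in [9], is convex for positive semidefinite $M$ and $r\ge1$. It is twice continuously differentiable for $r>2$.

## 4. Sparse LCP

For the sparse LCP it is natural to require convexity on $S$ only. The next theorem covers the P$_s$-matrices of [15], whose principal minors of order at most $s$ are positive.

**Theorem 4.1.** Let $2\le s\le n$ and let $M$ have positive diagonal entries. The following are equivalent.

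1) There are differentiable NCP functions $\psi_i$ for which $F_q$ is convex on $S$ for every $q$.
2) There is a positive diagonal matrix $D$ such that $\langle u,DMu\rangle>0$ for all nonzero $u\in S$.

Under 2), the choice $\psi_i=D_{ii}\psi^\alpha$ with $\alpha$ large makes every $F_q$ strongly convex on each $\mathbb R_T$ with $|T|=s$.

**Remark 4.2.** A single $D$ must serve all supports. Consider the P-matrix
$$M=\begin{bmatrix}1&K&0\\0&1&K\\K&0&1\end{bmatrix},\qquad K\ge2, \tag{4.1}$$
which is similar in spirit to the example in [6, Proposition 1.6]. Each principal submatrix of order two is diagonally stable. However, condition 2) with $s=2$ would force $D_{11}<D_{22}<D_{33}<D_{11}$.

## 5. Coupled merit functions

Every P-matrix has an $n$-local convex merit function by Proposition 2.2, while (4.1) has no separable one. We now show that no bounded amount of coupling suffices for all P-matrices. Subscripts $c$ are read modulo $3$.

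### 5.1. Nonnegative terms

Let $n=6m$, and split the indices into sets $V_0,V_1,V_2,U_0,U_1,U_2$ of size $m$. Put $\zeta_c(u):=\sum_{i\in V_c}u_i-\sum_{i\in U_c}u_i$ and define $M$ by
$$(Mu)_i:=\begin{cases}u_i+8\zeta_{c+1}(u),& i\in V_c,\\ u_i-8\zeta_c(u),& i\in U_c.\end{cases} \tag{5.1}$$
Its entries lie in $\{-8,0,1,8,9\}$.

**Theorem 5.1.** The matrix (5.1) is a P-matrix. Let $\Psi$ be a $k$-local complementarity function with all $\psi_T\ge0$. If $F_q$ is convex on $\{x\in\mathtt{fea}(M,q):\|x\|_0\le3\}$ for every $q$, then $k>n/12$.

The proof alternates two operations. The first changes two randomly chosen pairs, which leaves most terms of $\Psi$ unaffected. The second uses convexity to transfer the violation of complementarity to another pair while halving its size. The violation tends to zero, but $\Psi$ never decreases.

### 5.2. Terms of arbitrary sign

Cancellation between terms does not remove the obstruction. Let $A\in\mathbb R^{m\times m}$ have all minors positive, as the Hilbert matrix does [13]. Let $\gamma\ge1$ bound the operator $\infty$-norms of $A$ and of the inverses of all its square submatrices. With $n=3m$, define
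$$M:=\begin{bmatrix}I&KA&0\\0&I&KA\\KA&0&I\end{bmatrix},\qquad K>4\cdot3^n\gamma^3. \tag{5.2}$$

**Theorem 5.2.** The matrix (5.2) is a P-matrix. Let $\Psi$ be any $k$-local complementarity function with $k\le n/3$.

1) For some $q$, the function $F_q$ is not convex on $\mathbb R^n$.
2) If $\Psi$ is locally Lipschitz, then for some $q$ the function $F_q$ is not quasiconvex on $\mathtt{fea}(M,q)$.

**Remark 5.3.**

i) The proof of 2) evaluates $\Psi$ only on $\mathbb R^{2n}_+$. It therefore applies to every polynomial of degree at most $n/3$ that vanishes on $L^n$ and is positive on $\mathbb R_+^{2n}\setminus L^n$. By contrast, degree two suffices for positive semidefinite matrices.

ii) Quasiconvexity is invariant under strictly increasing transformations. Hence applying an outer power to a sum of local terms, as (3.1) does on the feasible set, does not avoid 2).

## 6. Conclusion

The existence of a convex merit function for all $q$ depends on the structure allowed, as follows.

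| Structure of $\Psi$ | Domain of convexity | Exact class of matrices |
|---|---|---|
| arbitrary | $\mathbb R^n$ | column sufficient |
| separable | feasible set | diagonally semistable |
| separable | $\mathbb R^n$ | diagonally stable, up to a zero block |
| separable and twice differentiable, or built from $\phi_r$ with $r>1$ | either | nonnegative diagonal |

For $n$ divisible by three, the least $k$ that serves all P-matrices of order $n$ satisfies $n/3<k\le n$. We have not determined the best constant, nor whether Theorem 5.1 has an analogue for vectors with two nonzero entries.

## Appendix A. Proofs of the results in Sections 2–5

### A.1. Proof of Proposition 2.2

The zero set of a nonnegative convex function is convex, so necessity follows from (F2).

Conversely, let $M$ be column sufficient and let $\bar x\notin\mathtt{sol}(M,\bar q)$. This set is closed and convex, so some affine function $\ell$ satisfies $\ell(\bar x)>0$ and $\ell\le-1$ on it. By (F3), there is $\delta>0$ such that $\ell\le0$ on $\mathtt{sol}(M,q)$ whenever $\|q-\bar q\|<\delta$. The function
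$$g(x,q):=(\delta-\|q-\bar q\|)_+\,\ell(x)_+$$
is continuous and convex in $x$. It is positive at $(\bar x,\bar q)$ and vanishes whenever $x\in\mathtt{sol}(M,q)$.

Countably many of the open sets $\{g>0\}$ cover $\{(x,q):x\notin\mathtt{sol}(M,q)\}$. Rescale the corresponding functions so that $g_\nu\le2^{-\nu}(1+\|x\|)$. Then $\Psi(x,y):=\sum_\nu g_\nu(x,y-Mx)$ has the required properties. ∎

### A.2. Proof of Lemma 2.3

1) Let $w=(a,b)$. If $ab=0$, a segment inside $L$ gives $Q^+(w)\le0$. Otherwise we may assume that $a>0$ and that $c:=Q^+(w)$ is finite.

Suppose $b>0$. The function $g(t):=\psi(tw)-ct^2$ is convex on $[0,\infty)$ and $g(0)=0$. Hence $g(1)\ge g(t)/t\ge-ct$ for $0<t\le1$. Letting $t\to0$ gives $c\le\psi(w)\le d\,ab$.

Suppose $b<0$, and take $z>0$. The line $z+tw$ meets $L$ at $t_0=-z_1/a<0$ and $t_1=-z_2/b>0$. The function $\psi(z+tw)-c(t-t_0)(t-t_1)$ is convex on $[t_0,t_1]$ and vanishes at both ends. Evaluating it at $t=0$ gives $\psi(z)\le c\,z_1z_2/(ab)$, that is, $c\le ab\,\psi(z)/(z_1z_2)$. Taking the infimum over $z$ gives $c\le d\,ab$.

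2) We treat both cases together, using segments in $\mathbb R^2_+$ for $Q_i^+$. Fix $u$ and real numbers $c_i>Q_i(w_i(u))$. For each $i$, some difference quotient in the definition of $Q_i(w_i(u))$ is below $c_i$. By continuity we may decrease its step slightly to make it rational. The $n$ steps are then integer multiples of a common $\varepsilon>0$.

With $\Delta_\varepsilon g(t):=g(t+\varepsilon)-2g(t)+g(t-\varepsilon)$, we have
$$\Delta_{N\varepsilon}g(0)=\sum_{|j|<N}(N-|j|)\,\Delta_\varepsilon g(j\varepsilon),$$
and the weights sum to $N^2$. So each of the chosen segments contains a subsegment, centered at some $p_i$, whose quotient with step $\varepsilon$ is below $c_i$. By (1.1) and convexity, these $n$ quotients have a nonnegative sum. Thus $\sum_ic_i>0$, and (2.1) follows. ∎

### A.3. Proof of Theorem 3.1

Call row $i$ *coupled* if $M_{ij}\ne0$ for some $j\ne i$. For such a row, $w_i(u)$ ranges over all of $\mathbb R^2$.

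**1)** If $DM+M^\top D\succeq0$, take $\psi_i=D_{ii}\phi_1$. On the feasible set $F_q(x)=\langle x,D(Mx+q)\rangle$, which is convex.

Conversely, suppose every $F_q$ is convex on its feasible set. We claim that there are $d_i\in(0,\infty)$ with
$$Q_i^+(w_i(u))\le d_i\,u_i(Mu)_i\qquad\text{for all }u\text{ and }i. \tag{A.1}$$

If row $i$ is coupled, then $Q_i^+(1,-1)$ is finite by Lemma 2.3 2). The number $d$ in Lemma 2.3 1) is therefore finite, and we take it as $d_i$.

If row $i$ is not coupled, then $w_i(u)=u_i(1,M_{ii})$. Applying Lemma 2.3 with $u=e_i$ gives $Q_i^+(1,M_{ii})\ge0$, and hence $M_{ii}\ge0$. Any sufficiently large $d_i$ then satisfies (A.1).

Put $D=\operatorname{Diag}(d_1,\dots,d_n)$. Summing (A.1) and using Lemma 2.3 2) gives $\langle u,DMu\rangle\ge0$.

**2)** *Sufficiency.* On the zero block use $\phi_2$, which is convex in $a$ for fixed $b$. We may thus assume $DM+M^\top D\succ0$. With $\psi_i=D_{ii}\psi^\alpha$, the function $F_q$ is the sum of a convex function and a quadratic with Hessian
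$$DM+M^\top D-\alpha^{-1}(D+M^\top DM). \tag{A.2}$$
This matrix is positive definite for large $\alpha$.

*Necessity.* Take $D$ from part 1) and put $H:=DM+M^\top D\succeq0$. If row $i$ of $M$ is zero, then $H_{ii}=0$. Hence column $i$ of $H$ is zero, and so is column $i$ of $M$. Fixing $x_i=q_i=0$ for these indices, we may assume that $M$ has no zero row.

By (A.1) and $Q_i\le Q_i^+$, the numbers $d_iu_i(Mu)_i-Q_i(w_i(u))$ are nonnegative. By (2.1), their sum is at most $\frac12\langle u,Hu\rangle$. Therefore
$$Q_i(w_i(u))\ge d_i\,u_i(Mu)_i-\tfrac12\langle u,Hu\rangle\qquad\text{for all }u\text{ and }i. \tag{A.3}$$

Suppose that $M$ is not diagonally stable. By the alternative of Barker, Berman and Plemmons [2], there is a nonzero symmetric $X\succeq0$ with $(MX)_{ii}\le0$ for all $i$. Write $X=\sum_\nu u^\nu(u^\nu)^\top$. Then
$$0\le\tfrac12\sum_\nu\langle u^\nu,Hu^\nu\rangle=\sum_id_i(MX)_{ii}\le0.$$
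It follows that every $u^\nu$ lies in $\ker H$, and that $\sum_\nu u_i^\nu(Mu^\nu)_i=0$ for every $i$.

Choose $i$ with $X_{ii}>0$. The vectors $w_i(u^\nu)$ span either $\mathbb R^2$ or a line $b=\lambda a$. In the second case $\lambda X_{ii}=0$, so $\lambda=0$. In both cases some $u'\in\ker H$ has $w_i(u')=(1,0)$. Since row $i$ is nonzero, there is also $u''$ with $w_i(u'')=(0,1)$.

Substituting $u=au'+bu''$ in (A.3) gives
$$Q_i(a,b)\ge d_iab-Cb^2,\qquad C:=\tfrac12\langle u'',Hu''\rangle\ge0.$$
Thus $h(a,b):=\psi_i(a,b)-d_iab+Cb^2$ is convex on $\mathbb R^2$. For every $a>0$,
$$d_ia\le h(a,-1)\le\tfrac12h(2a,0)+\tfrac12h(0,-2)=\tfrac12h(0,-2).$$
This is impossible for large $a$.

**3)** If $\psi_i$ is twice differentiable at the origin, its gradient there is zero and its Hessian is positive semidefinite. The Hessian has zero diagonal because $\psi_i=0$ on $L$, so it vanishes. Hence the $o(a^2+b^2)$ condition holds.

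For $w>0$, Lemma 2.3 1) now gives $t^2Q_i^+(w)\le\psi_i(tw)=o(t^2)$ as $t\downarrow0$. Together with the other cases of that lemma, this shows that $Q_i^+\le0$ everywhere and $Q_i^+(1,-1)<0$. If row $i$ were coupled, a vector $u$ with $w_i(u)=(1,-1)$ would contradict Lemma 2.3 2). So $M$ is diagonal, and it is nonnegative by part 1).

**4)** On $\mathbb R^2_+$ we have $\phi_r=(ab)^r/r$, so part 3) gives necessity. Conversely, let $\mu\ge0$. The function $t\mapsto t_+^r(\mu t+q_i)_+^r$ is a product of nonnegative nondecreasing convex functions, and is therefore convex. The other terms of $\phi_r(t,\mu t+q_i)$ are convex as well. ∎

### A.4. Proof of Theorem 4.1

**2) ⇒ 1).** Choose $\alpha>1$ so large that (A.2), formed with $M_{TT}$ and $D_{TT}$, is positive definite for all $|T|=s$. On $\mathbb R_T$, the terms indexed by $T$ then have a strongly convex sum. The other terms are convex, because
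$$\psi^\alpha(0,b)=\frac{\alpha^2-1}{2\alpha}\,b_-^2.$$
Every segment in $S$ lies in some such $\mathbb R_T$. This proves 1) and the final assertion of the theorem.

**1) ⇒ 2).** Fix $T$ with $|T|=s$. On any bounded subset of $\mathbb R_T$, the terms outside $T$ vanish if the corresponding entries of $q$ are large. Hence $(\psi_i)_{i\in T}$ generates convex merit functions for $M_{TT}$. By Theorem 3.1 2), $M_{TT}$ is diagonally stable. Together with Lemma 2.3 2), this gives
$$\sum_{i\in T}Q_i(w_i(u))\ge0\quad\text{and}\quad u\circ Mu\ne0\qquad\text{for all }0\ne u\in\mathbb R_T. \tag{A.4}$$

Since $Q_i(a,b)\le0$ when $ab=0$, it suffices to find $\delta_i>0$ such that
$$Q_i(w_i(u))<\delta_i\,u_i(Mu)_i\qquad\text{whenever }u_i(Mu)_i\ne0. \tag{A.5}$$
Indeed, (A.4) then gives 2) with $D=\operatorname{Diag}(\delta_1,\dots,\delta_n)$. If row $i$ is not coupled, any large $\delta_i$ works, because $M_{ii}>0$.

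Let row $i$ be coupled, and drop the index $i$. As $s\ge2$, (A.4) shows that $Q$ is finite everywhere. With $d$ from Lemma 2.3 1),
$$d^-:=\sup_{ab>0}\frac{Q(a,b)}{ab}\ \le\ d\ \le\ d^+:=\inf_{ab<0}\frac{Q(a,b)}{ab}<\infty.$$
If $d^-<d^+$, any positive $\delta\in(d^-,d^+)$ satisfies (A.5). It remains to exclude $d^-=d=d^+$. Assume this equality and put $h:=\psi-d\,ab$, so that $h\le0$ on $\mathbb R^2_+$.

For $\beta>0$, the segment from $(-2,0)$ to $(0,2\beta)$ gives $Q(1,\beta)\le\psi(-2,0)/2$. Similarly, $Q(\beta,1)\le\psi(0,-2)/2$. By homogeneity, $Q(1,\beta)/\beta$ has nonpositive upper limit both as $\beta\to0$ and as $\beta\to\infty$. Since $Q$ is upper semicontinuous and $d>0$, the supremum $d^-$ is attained at some $w^+>0$. Lemma 2.3 1) gives $\psi(tw^+)\ge Q(tw^+)$, and therefore $h(tw^+)=0$ for all $t>0$.

Next take unit vectors $(a_\nu,b_\nu)$ with $a_\nu>0>b_\nu$ along which the infimum $d^+$ is approached. Let $w^-=(\bar a,\bar b)$ be an accumulation point, so $\bar a\ge0\ge\bar b$. Upper semicontinuity gives $Q(w^-)\ge d\,\bar a\bar b$. Thus $h$ is convex on every line parallel to $w^-$.

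If such a line meets the open quadrant, the intersection is an open interval containing a point $tw^+$. At that point $h$ attains its maximum $0$, so $h$ vanishes on the whole interval. Consequently $\psi=d\,ab$ on $\mathbb R^2_+$, and $\partial_b\psi(1,0)=d>0$. This is impossible, since $(1,0)$ minimizes the differentiable function $\psi$. ∎

### A.5. Proof of Theorem 5.1

*The P-property.* Write $M=I+8BC^\top$ with $B,C\in\mathbb R^{n\times3}$, whose columns are indexed modulo $3$. For $i\in V_c$, the $i$th rows of $B$ and $C$ are $e_{c+1}^\top$ and $e_c^\top$. For $i\in U_c$, both are $-e_c^\top$.

Consider a principal minor that uses $\nu_c$ indices of $V_c$ and $\mu_c$ indices of $U_c$. By the identity $\det(I+XY)=\det(I+YX)$, it equals
$$\det\Big(I_3+8\sum_c\big(\nu_ce_ce_{c+1}^\top+\mu_ce_ce_c^\top\big)\Big)=\prod_c(1+8\mu_c)+8^3\nu_0\nu_1\nu_2>0.$$

*The lower bound.* Suppose $k\le m/2$. For $0<t\le1$, let $\mathcal A(t)$ consist of the points $p$ such that, for some $j\in V_0\cup V_1\cup V_2$,
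$$p_j=(t,t),\qquad p_i=(0,y_i)\ \text{ with }\ 4t\le y_i\le8-4t\quad(i\ne j).$$
We claim that for each $p\in\mathcal A(t)$ there is $p''\in\mathcal A(t/2)$ with $\Psi(p'')\ge\Psi(p)$.

Let $j\in V_c$ be the distinguished index of $p$. Choose $l\in U_c$ and $j'\in V_{c+1}$ uniformly at random. Obtain $p'$ from $p$ by setting
$$p'_l=(3t/4,\,5t/4),\qquad p'_{j'}=(t/4,\,t/4).$$
A fixed set $T$ with $|T|\le k$ meets $\{l,j'\}$ with probability at most $k/m\le1/2$. As all terms are nonnegative, $\mathbb E\,\Psi(p')\ge\Psi(p)/2$. Fix a choice with $\Psi(p')\ge\Psi(p)/2$.

Let $u:=t\,(-e_j-\frac34e_l+\frac14e_{j'})$ and $w:=w(u)$. Then $\zeta_c(u)=-t/4$, $\zeta_{c+1}(u)=t/4$ and $\zeta_{c+2}(u)=0$. From (5.1) we obtain the following values.

| $i$ | $p'_i$ | $w_i$ | $p'_i-w_i$ | $p'_i+w_i$ |
|---|---|---|---|---|
| $j$ | $(t,t)$ | $(-t,t)$ | $(2t,0)$ | $(0,2t)$ |
| $l$ | $(3t/4,5t/4)$ | $(-3t/4,5t/4)$ | $(3t/2,0)$ | $(0,5t/2)$ |
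| $j'$ | $(t/4,t/4)$ | $(t/4,t/4)$ | $(0,0)$ | $(t/2,t/2)$ |

For every other index, $u_i=0$ and $|(Mu)_i|\le2t$. Hence $p'-w\in L^n$ and $p'':=p'+w\in\mathcal A(t/2)$.

The segment between these two points lies in $\mathbb R_+^{2n}$, and its $x$-part is supported in $\{j,l,j'\}$. By (1.1) and the convexity assumption,
$$\Psi(p'')\ge2\Psi(p')\ge\Psi(p),$$
which proves the claim.

Starting from any $p^0\in\mathcal A(1)$, we obtain $p^\nu\in\mathcal A(2^{-\nu})$ with $\Psi(p^\nu)\ge\Psi(p^0)>0$. This sequence is bounded, and its accumulation points lie in $L^n$. That contradicts the continuity of $\Psi$. ∎

### A.6. Proof of Theorem 5.2

*Step 1: the P-property.* Let $V_0,V_1,V_2$ be the three blocks of indices. When indexing $A$, we identify each block with $\{1,\dots,m\}$. By a Schur complement, the principal minor on $B_0\cup B_1\cup B_2$, with $B_c\subseteq V_c$, equals
$$\det(I+X),\qquad X:=K^3A_{B_0B_1}A_{B_1B_2}A_{B_2B_0}.$$
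It equals $1$ if some $B_c$ is empty. All minors of $X$ are nonnegative by the Cauchy–Binet formula, so $\det(I+X)\ge1$.

*Step 2: an interpolation identity.* We use a version of the anchored decomposition [8] in which the anchor is chosen adaptively. For each index set $T$, let $z^T\in\mathbb R^{2n}$ be a point whose pair $z_i^T$ depends only on $T\cap\{1,\dots,i-1\}$. Then every function $\Psi$ satisfies
$$\Psi(p)=\sum_T\ \sum_{R\subseteq T}(-1)^{|T\setminus R|}\,\Psi(p^{R,T}),\qquad p_i^{R,T}:=\begin{cases}p_i,&i\in R,\\ z_i^T,&i\notin R.\end{cases} \tag{A.6}$$

To see this, note that $z_1:=z_1^T$ does not depend on $T$, and write
$$\Psi(p_1,\cdot)=\Psi(z_1,\cdot)+\big[\Psi(p_1,\cdot)-\Psi(z_1,\cdot)\big].$$
Apply induction on $n$ to both summands, using the anchors with $1\notin T$ for the first and those with $1\in T$ for the second.

The inner sum in (A.6) is a mixed difference in the pairs indexed by $T$. It annihilates every function that is independent of one of these pairs. If $\Psi$ is $m$-local, only sets with $|T|\le m$ contribute. There are at most $3^n$ pairs $(R,T)$, and $\Psi\ge0$. Hence
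$$\Psi(p)\le3^n\,\Psi(p^{R,T})\qquad\text{for some }R\subseteq T\text{ with }|T|\le m. \tag{A.7}$$

*Step 3: transferring the violations.* Assume that $\Psi$ is $m$-local and that every $F_q$ is quasiconvex on $\mathtt{fea}(M,q)$. Put
$$\rho:=4\gamma^3/K<3^{-n},\qquad G:=3K\gamma^4.$$
For $0<t\le1$, let $\mathcal B_c(t)$ be the set of points $p$ in which each pair satisfies one of the following:

- $p_i\in L\cap[0,2G]^2$;
- $i\in V_c$ and $p_i=(\tau_i,\tau_i)$ with $0<\tau_i\le t$.

We claim that for each $p\in\mathcal B_c(t)$ there is $p''\in\mathcal B_{c+1}(\rho t)$ with $\Psi(p)\le3^n\Psi(p'')$. By the cyclic symmetry of $M$, it suffices to treat $c=1$.

Write $T_a:=T\cap V_a$ for $a=0,1,2$, and let $\delta:=\rho t/2$. Choose the anchors as follows.

- For $i\in V_0$, let $z_i^T=(0,G)$.
- For $i\in V_1$, let $z_i^T=(G,0)$ if fewer than $|T_0|$ indices of $V_1\setminus T$ precede $i$. Otherwise let $z_i^T=(0,G)$.
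- For $i\in V_2$, let $z_i^T=(\delta,\delta)$.

These anchors satisfy the condition of Step 2. Take $R,T$ from (A.7) and put $p':=p^{R,T}$.

Let $E$ consist of the first $|T_0|$ indices of $V_1\setminus T$. Choose $J\subseteq V_2\setminus T$ with $|J|=|E\cup T_1|=|T_0|+|T_1|$. Both sets exist because $|T|\le m$. For $i\in T_1$, let $\tau_i$ be the smaller entry of $p'_i$. Thus either $p'_i\in L$ and $\tau_i=0$, or $p'_i=(\tau_i,\tau_i)$.

Define $u$, supported in $T_1\cup E\cup J$, by
$$u_{T_1}:=\tau,\qquad u_E:=-(A_{T_0E})^{-1}A_{T_0T_1}\tau,\qquad K\begin{bmatrix}A_{T_1J}\\A_{EJ}\end{bmatrix}u_J=-\begin{bmatrix}2\tau\\u_E\end{bmatrix},$$
where empty blocks are omitted. The square matrices involved are invertible because all minors of $A$ are nonzero. With $v:=Mu$, we have
$$\|u_{V_1}\|_\infty\le\gamma^2t\le G,\qquad \|u_{V_2}\|_\infty\le2\gamma^3t/K=\delta,$$
$$\|v_{V_0}\|_\infty\le K\gamma^3\le G,\qquad \|v_{V_1}\|_\infty\le3\gamma^4\le G.$$
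The construction also gives $v_{T_0}=0$, $v_{T_1}=-\tau$, $v_E=0$ and $v_{V_2}=u_{V_2}$. The pairs of $p'$ and $w(u)$ are therefore as follows.

| Indices | $p'_i$ | $w_i(u)$ |
|---|---|---|
| $T_0$ | in $L\cap[0,2G]^2$ | $(0,0)$ |
| $T_1$ | in $L\cap[0,2G]^2$, or $(\tau_i,\tau_i)$ | $(\tau_i,-\tau_i)$ |
| $T_2$ | in $L\cap[0,2G]^2$, or $(\delta,\delta)$ | $(0,0)$ |
| $E$ | $(G,0)$ | $(u_i,0)$ |
| $(V_0\cup V_1)\setminus(T\cup E)$ | $(0,G)$ | $(0,v_i)$ |
| $V_2\setminus T$ | $(\delta,\delta)$ | $(u_i,u_i)$ |

It follows that both points $p'\pm w(u)$ lie in $\mathcal B_2(\rho t)\subseteq\mathbb R_+^{2n}$. By (1.1) and quasiconvexity, one of them, say $p''$, satisfies $\Psi(p'')\ge\Psi(p')$. Together with (A.7), this proves the claim.

*Step 4: iteration.* Start with $p^0\in\mathcal B_0(1)\setminus L^n$. Step 3 produces a bounded sequence $p^\nu=(x^\nu,y^\nu)$ with
$$\Psi(p^\nu)\ge3^{-n\nu}\Psi(p^0)>0,\qquad \operatorname{dist}(p^\nu,L^n)=O(\rho^\nu). \tag{A.8}$$
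If $\Psi$ is locally Lipschitz, then $\Psi(p^\nu)=O(\rho^\nu)$. This contradicts (A.8), because $\rho<3^{-n}$, and proves 2).

For 1), suppose that every $F_q$ is convex on $\mathbb R^n$. Then (A.8) holds, and it again suffices to show $\Psi(p^\nu)=O(\rho^\nu)$.

By (F1) and compactness, there is $\mu>0$ with $\max_iu_i(Mu)_i\ge\mu\|u\|^2$ for all $u$. Let $x^*(q)$ be the unique solution of the LCP. For $u=x^*(q)-x^*(\bar q)$, complementarity gives $u\circ(Mu+q-\bar q)\le0$. Hence
$$\|x^*(q)-x^*(\bar q)\|\le\|q-\bar q\|/\mu.$$

Let $(\bar x,\bar y)$ be a point of $L^n$ nearest to $p^\nu$, so that $\bar x=x^*(\bar y-M\bar x)$. The last inequality gives $\theta_\nu:=\|x^\nu-x^*(y^\nu-Mx^\nu)\|=O(\rho^\nu)$. We can therefore write
$$p^\nu=\hat p^\nu+\theta_\nu\,w(u^\nu),\qquad \hat p^\nu\in L^n,\quad\|u^\nu\|=1.$$
For large $\nu$ we have $\theta_\nu\le1$, and convexity yields
$$\Psi(p^\nu)\le\theta_\nu\,\Psi\big(\hat p^\nu+w(u^\nu)\big).$$
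The points $\hat p^\nu+w(u^\nu)$ are bounded and $\Psi$ is continuous, so the right-hand side is $O(\rho^\nu)$. This contradiction proves 1). ∎

## References

[1] M. Aghassi, D. Bertsimas and G. Perakis, *Solving asymmetric variational inequalities via convex optimization*, Oper. Res. Lett., 34 (2006), pp. 481–490.

[2] G. P. Barker, A. Berman and R. J. Plemmons, *Positive diagonal solutions to the Lyapunov equations*, Linear Multilinear Algebra, 5 (1978), pp. 249–256.

[3] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[4] R. W. Cottle, J.-S. Pang and V. Venkateswaran, *Sufficient matrices and the linear complementarity problem*, Linear Algebra Appl., 114/115 (1989), pp. 231–249.

[5] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), pp. 383–402.

[6] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

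[7] C.-H. Huang, J.-S. Chen and J. E. Martínez-Legaz, *Differentiability v.s. convexity for complementarity functions*, Optim. Lett., 11 (2017), pp. 209–216.

[8] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Woźniakowski, *On decompositions of multivariate functions*, Math. Comp., 79 (2010), pp. 953–966.

[9] O. L. Mangasarian and T.-H. Shiau, *Error bounds for monotone linear complementarity problems*, Math. Program., 36 (1986), pp. 81–89.

[10] O. L. Mangasarian and M. V. Solodov, *Nonlinear complementarity as unconstrained and constrained minimization*, Math. Program., 62 (1993), pp. 277–297.

[11] S. M. Miri and S. Effati, *On generalized convexity of nonlinear complementarity functions*, J. Optim. Theory Appl., 164 (2015), pp. 723–730.

[12] J.-M. Peng, *Convexity of the implicit Lagrangian*, J. Optim. Theory Appl., 92 (1997), pp. 331–341.

[13] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.

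[14] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Stud., 14 (1981), pp. 206–214.

[15] S. Zhou, M. Shang, L. Pan and M. Li, *Newton hard thresholding pursuit for sparse LCP via a new merit function*, arXiv:2004.02244, 2020.
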